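# The Breakdown Threshold of Multivariate Linear Regression with One-to-Many Mismatches

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with linked data, a response may be attached to the wrong record, and several responses may stem from the same record. Slawski, Ben-David and Li estimate a multivariate linear model when a small fraction of the pairs is mismatched in this way, and ask whether any fraction below one can be tolerated. We answer this question for linkage errors that may depend on the predictors but not on the noise. For $n$ observations, $m$ responses and signal-to-noise ratio $\mathsf S$, let $t$ be the limit of $\sqrt{m\,\mathsf S\log n}\;n^{-1/m}$. If $m$ grows slowly with $n$, the largest tolerable fraction is exactly $\cosh t/(1+\cosh t)$. Above it, no procedure can distinguish the coefficient matrix from its negative. Below it, the minimax error in Frobenius norm is of order $\sigma/\sqrt{\log n}$ for finite $t$, where $\sigma$ is the noise level. The tolerable fraction passes from one half to one at $\mathsf S\asymp n^{2/m}/\log n$ for fixed $m$, and at $m\sim\log n/\log\log n$ for fixed $\mathsf S$. The lower bound rests on a sampling inequality for band-limited functions on random point sets.

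## 1 Introduction

Responses and predictors are often stored in different files and joined without a reliable identifier. The resulting mismatches can be handled as outliers, but then at least half of the links must be correct. There is reason to hope for more, because a mismatched response still follows the regression model for some other record in the file. This paper determines how much that additional structure is worth.

Our starting point is Slawski, Ben-David and Li (2019), henceforth SBL. Their model goes beyond permutations by allowing missing and one-to-many matches. They show that a group lasso estimates the coefficients if the fraction of mismatches is below a small constant. In their conclusion they suggest that fractions up to $1-\delta$ may be manageable for any fixed $\delta>0$, and they leave this gap open.

*Related Work.* Most later results concern permutations. Lufkin, Wu and Xu (2024) give sharp recovery thresholds for a scalar response, and Zhang, Slawski and Li (2022) quantify the benefit of multiple responses. Gong, Wu and Xu (2026) show that, in fixed dimension, the coefficients of a fully shuffled scalar model can be estimated with vanishing relative error once the signal-to-noise ratio diverges. Slawski, Diao and Ben-David (2021) treat randomly placed mismatches by a mixture likelihood. One-to-many matches appear in Pananjady, Wainwright and Courtade (2017), where the goal is denoising.

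Closest in technique is the work on mean-shift contamination. Kotekal and Gao (2024) obtain the rate $\sigma/\sqrt{\log n}$ for a Gaussian location parameter when a fixed fraction below one half is shifted arbitrarily; see also Diakonikolas, Iakovidis, Kane and Liu (2026). We take from this work the principle that only frequencies up to order $\sqrt{\log n}/\sigma$ are visible. Diakonikolas, Gao, Kane, Pensia and Xie (2026) obtain the same rate in scalar regression with a small, randomly located fraction of arbitrary responses. Carpentier, Delattre, Roquain and Verzelen (2021) pass one half for one-sided shifts using Chebyshev polynomials, and our kernel is a band-limited relative of these polynomials.

In the present problem, the possible shifts form a finite random set, which leads to sampling theory. Beurling's theorem bounds a function with spectrum in the unit ball by $1/\cos h$ times its supremum on any set of covering radius $h<\pi/2$. Olevskii and Ulanovskii (2011) prove it by restriction to lines, an idea that we also use. Bass and Gröchenig (2007) study random sampling in $L^2$. The use of duality to produce a two-point lower bound is in the spirit of Polyanskiy and Wu (2019).

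*Contributions.* We show that the suggestion of SBL fails in general when one-to-many matches may depend on the predictors, and we locate the fraction at which it fails. The lower bound applies to all estimators and is matched by an explicit M-estimator. It also separates one-to-many matches from permutations: for a scalar response, tolerating a majority of mismatches requires a signal-to-noise ratio of order $n^2/\log n$. The main tool is a one-sided sampling inequality for random sets. Its constant is $\cosh t$, where $t$ is the typical nearest-neighbor distance and may be arbitrarily large.

*Outline.* The model and the estimator are described in §2, and the results are stated and discussed in §3. Open questions are collected in §4. All proofs are in the appendices.

*Notation.* We write $|z|$ for the Euclidean norm, $D(z,r)$ for a closed ball in $\mathbb R^m$, and $V(r)$ for its volume. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. We put $L=\log n$ and $\operatorname{sinc}s=\sin(s)/s$. The class $\mathcal E(\tau)$ consists of the bounded smooth functions $F:\mathbb R^m\to\mathbb R$ such that every restriction $s\mapsto F(z+se)$, $|e|=1$, extends to an entire function of exponential type at most $\tau$. Types add under multiplication. Limits refer to $n\to\infty$, and constants $c,C>0$ do not depend on $n$, $m$ or $d$.

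## 2 Problem statement and proposed approach

### 2.1 Setup

The matrices $X$ and $E$ have independent rows $x_i\sim N(0,I_d)$ and $\epsilon_i\sim N(0,I_m)$, $1\le i\le n$. As in SBL, the correspondence is a map $\theta^*:\{1,\dots,n\}\to\{0,1,\dots,n\}$ that need not be injective, and
$$
y_i=B^{*\top}x_{\theta^*(i)}+\sigma\epsilon_i\qquad\text{if }\theta^*(i)\ne0 .
$$
The set $\mathcal N=\{i:\theta^*(i)=0\}$ indexes the missing matches. We observe $X$ and the matrix $Y$ of responses.

*Assumptions.*

- A *linkage mechanism* $\ell$ is a conditional law of $\theta^*$ and $(y_i)_{i\in\mathcal N}$ given $X$. The noise $E$ is independent of all these variables, and $(\mathcal N,(y_i)_{i\in\mathcal N})$ is independent of $X$. For fixed $\alpha\in(0,1)$, the class $\mathcal L_\alpha$ contains the mechanisms with $\theta^*(i)\neq i$ for at most $\alpha n$ indices. The law of $(X,Y)$ is denoted by $P_{B^*,\ell}$.
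- The coefficients belong to
$$
\mathcal B=\{B\in\mathbb R^{d\times m}:\ \det(B^\top B)\ge b^{2m},\ \|B\|_2\le nb\},
$$
where $b$ and $\sigma$ are known. We put $\mathsf S=b^2/\sigma^2$. If all singular values equal $b$, this is the signal-to-noise ratio of SBL.
- We have $m=o(\log n)$, $m\le d=n^{o(1)}$ and $c\le \mathsf S\le n^C$. Moreover,
$$
t_n:=\sqrt{m\,\mathsf S\log n}\;n^{-1/m}\longrightarrow t\in[0,\infty].
$$
If $0<t<\infty$, we also assume $m\to\infty$.

The first assumption lets linkage errors depend on the predictors, as they do when predictors serve as quasi-identifiers. Theorem 1 of SBL covers such mechanisms, since its proof uses only the row sparsity of the mismatch term.

The quantity $t_n$ compares two lengths. The typical distance from a linear predictor $B^{*\top}x_i$ to its nearest neighbor is about $b\sqrt m\,n^{-1/m}$. The resolution of Gaussian deconvolution is $\sigma/\sqrt{\log n}$. Their ratio is $t_n$. We define
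$$
\alpha^*(t)=\frac{\cosh t}{1+\cosh t},\qquad \alpha^*(\infty)=1 .
$$

### 2.2 Approach

At the true coefficients, the residual of a correct pair has mean zero. The mean residual of a mismatched pair is at least a nearest-neighbor distance away from zero. We therefore score residuals with a band-limited kernel that is large at the origin and bounded by one outside a ball. For $h\ge0$, $\tau\in(0,1)$ and $\eta=(1-\tau)/4$, let
$$
K(z)=\cos\!\big(\tau\sqrt{z^\top z-h^2}\big)\,\operatorname{sinc}^2\!\big(\eta\sqrt{z^\top z}\big).
$$
This function is entire on $\mathbb C^m$, and $K(0)=\cosh(\tau h)$. To undo the noise, put
$$
\widetilde K(z)=\mathbf E\,K(z+\mathrm i\sqrt L\,Z),\qquad Z\sim N(0,I_m).
$$
With $T=\sqrt L/\sigma$ and an independent $x\sim N(0,I_d)$, the estimator is
$$
\widehat B\in\operatorname*{argmax}_{B\in\mathcal B}\ \frac1n\sum_{i=1}^n\Big\{\widetilde K\big(T(y_i-B^\top x_i)\big)-\mathbf E_x\widetilde K\big(T(y_i-B^\top x)\big)\Big\}.\tag{1}
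$$
The subtracted term centers the contribution of the missing matches.

*Illustration.* Compare $B^*$ with a distant competitor, taking $\tau h$ close to $t$. A correct pair favors $B^*$ by about $\cosh t$, and a mismatch favors the competitor by at most about one. The truth should therefore win if $(1-\alpha)\cosh t>\alpha$, that is, if $\alpha<\alpha^*(t)$.

| $t$ | 0 | 1 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| $\alpha^*(t)$ | 0.500 | 0.607 | 0.790 | 0.910 | 0.987 |

## 3 Main results

The first theorem shows that no method does better than this count suggests.

**Theorem 1.** *Let $t<\infty$, and let $B$ satisfy $\det(B^\top B)=b^{2m}$ and*
$$
\omega_n:=\frac{n^{1/m}}{\log n}\cdot\frac{\sigma_{\min}(B)}{b}\longrightarrow\infty .\tag{2}
$$

*(a) If $\alpha>\alpha^*(t)$, there are mechanisms $\ell,\ell'\in\mathcal L_\alpha$ without missing matches such that*
$$
\operatorname{TV}(P_{B,\ell},P_{-B,\ell'})\to0 .
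$$

*(b) Suppose that $t_n\omega_n\to\infty$, which is automatic if $t>0$. For every $\alpha\in(0,1)$ there is $\zeta=\zeta(\alpha,t)>0$ such that the conclusion of (a) holds with $-B$ replaced by*
$$
B'=\Big(1+\frac{\zeta\sigma}{\|B\|_F\sqrt{\log n}}\Big)B .
$$

In case (a), every estimator has error at least $\|B\|_F$ with probability $1/2-o(1)$ under one of the two laws. If $B$ has bounded condition number, (2) holds for all $m\le(1-\varepsilon)\log n/\log\log n$, where $\varepsilon>0$ is fixed.

**Theorem 2.** *Let $t\in[0,\infty]$ and $\alpha<\alpha^*(t)$. Choose $\tau<1$ and $0\le h<t$ (or $h=0$ if $t=0$) with $(1-\alpha)\cosh(\tau h)>\alpha$. There is $C=C(\alpha,h,\tau)$ such that the estimator (1) satisfies*
$$
\sup_{B^*\in\mathcal B,\ \ell\in\mathcal L_\alpha}P_{B^*,\ell}\Big(\|\widehat B-B^*\|_F\ge\frac{C\sigma}{\sqrt{\log n}}\Big)\to0 .
$$

To combine the two theorems, let $\mathcal R(r)$ be the infimum over all estimators $\widetilde B$ of
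$$
\sup_{B^*\in\mathcal B,\ \ell\in\mathcal L_\alpha}P_{B^*,\ell}\big(\|\widetilde B-B^*\|_F\ge r\big).
$$

**Corollary 1.** *Let $t<\infty$ and $n^{1/m}/\log n\to\infty$. If $\alpha<\alpha^*(t)$, then for some $c,C>0$,*
$$
\mathcal R\big(C\sigma/\sqrt{\log n}\big)\to0,\qquad \mathcal R\big(c\sigma/\sqrt{\log n}\big)\ge\tfrac12-o(1).
$$
*If $\alpha>\alpha^*(t)$, then $\mathcal R(b\sqrt m)\ge\frac12-o(1)$.*

We spell out some consequences.

i) For fixed $m$, the tolerable fraction is one half if $\mathsf S\ll n^{2/m}/\log n$, and it is one if $\mathsf S\gg n^{2/m}/\log n$.

ii) Fix $\mathsf S$ and let $m\sim c\log n/\log\log n$. Then $t_n=(\log n)^{1-1/c+o(1)}$. The tolerable fraction is one half for $c<1$ and one for $c>1$.

iii) For small fixed $\alpha$, Theorem 1 of SBL bounds the Frobenius error by $O(\sigma\sqrt{\log n})$. In the range of Corollary 1, this guarantee can be improved by a factor of order $\log n$ and no more.

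iv) To restore the correspondence, SBL require the linear predictors to be separated by order $\sigma\sqrt{\log n}$. The transition found here occurs at a typical separation of order $\sigma/\sqrt{\log n}$, far below the noise level.

v) Condition (2) admits stable ranks from $1+o(1)$ to $m$. Within this range, the threshold depends on the spectrum only through the determinant.

### Role of the linkage mechanism

Theorem 1(a) needs both one-to-many matches and dependence on $X$. To see this, take $B^*=\pm B$ and no missing matches.

If $\theta^*$ is a permutation, then $\sum_i y_i=B^{*\top}\sum_i x_i+\sigma\sum_i\epsilon_i$. This identifies the sign whenever $\|B\|_F/\sigma\to\infty$, for any number of mismatches.

If $\theta^*$ is independent of $X$, consider $\sum_i\langle y_i,B^\top x_i\rangle$ given $\theta^*$. Its mean has the correct sign and modulus at least $(1-\alpha)n\|B\|_F^2$. Its variance is at most $2n\|B\|_F^4+n\sigma^2\|B\|_F^2$. The sign is therefore identified for every $\alpha<1$.

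### Sampling from the linear predictors

The constant in Theorem 1 comes from the following inequality. It involves one-sided bounds on two sets because the mixing weights under both hypotheses must be nonnegative.

**Lemma 1.** *Let $R_n/L\to\infty$ and $s_n\to t<\infty$, where $t=0$ or $m\to\infty$. Let each of $\Lambda,\Lambda'\subset\mathbb R^m$ consist of $n-1$ i.i.d. points with density at least $1/\{(n-1)V(s_n)\}$ on $D(u,R_n)$. The two sets may be dependent. For every $\Gamma>\cosh t$ there is $\eta\in(0,1/9)$ such that, for $A_0=12/\eta$ and any fixed $A\ge1$, the following statements hold with probability tending to one, uniformly in $u$ and the densities.*

*(a) Every point of $D(u,AL)$ is within $C\sqrt L$ of $\Lambda$.*

*(b) Suppose that $z\in D(u,AL)$, $F\in\mathcal E(1+\eta)$ and $\beta\ge n^{-3}\|F\|_\infty$ satisfy*
$$
F\ge-\beta\ \text{ on }\Lambda\cap D(z,A_0L),\qquad F\le\beta\ \text{ on }\Lambda'\cap D(z,A_0L).
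$$
*Then $|F(z)|\le e^{C\sqrt L}\beta$.*

*(c) If $z=u$ in (b), then $|F(u)|\le\Gamma\beta$. Moreover, $|F(u)-F(u')|\le4\Gamma|u-u'|\beta$ whenever $|u-u'|\le1/2$.*

## 4 Conclusion

When one-to-many mismatches may depend on the predictors, the tolerable fraction is governed by the spacing of the linear predictors in units of $\sigma/\sqrt{\log n}$. If that spacing vanishes, mismatches impose the same limit of one half as arbitrary outliers. As it grows, the limit rises to one along the curve $\alpha^*$.

Several questions remain. For fixed $m$ we have located the transition, but not the curve inside the window $0<t<\infty$. The estimator (1) is not known to be computable in polynomial time. It also relies on Gaussian noise of known variance, and other noise laws may lead to different thresholds.

## References

- R. Bass and K. Gröchenig (2007). Random sampling of entire functions of exponential type in several variables. arXiv:0706.3818.
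- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.
- R. Boas (1954). *Entire Functions*. Academic Press.
- P. Borwein and T. Erdélyi (1995). *Polynomials and Polynomial Inequalities*. Springer.
- A. Carpentier, S. Delattre, E. Roquain and N. Verzelen (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49.
- L. Devroye and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- I. Diakonikolas, C. Gao, D. Kane, A. Pensia and D. Xie (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
- I. Diakonikolas, G. Iakovidis, D. Kane and S. Liu (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.
- K. Fan (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39.
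- S. Gong, Y. Wu and J. Xu (2026). The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186.
- A. Ingham (1934). A note on Fourier transforms. *J. London Math. Soc.* 9.
- S. Kotekal and C. Gao (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
- L. Lufkin, Y. Wu and J. Xu (2024). Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693.
- A. Olevskii and A. Ulanovskii (2011). On Beurling's sampling theorem in $\mathbb R^n$. arXiv:1106.0576.
- A. Pananjady, M. Wainwright and T. Courtade (2017). Denoising linear models with permuted data. arXiv:1704.07461.
- Y. Polyanskiy and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- M. Slawski, E. Ben-David and P. Li (2019). A two-stage approach to multivariate linear regression with sparsely mismatched data. arXiv:1907.07148.
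- M. Slawski, G. Diao and E. Ben-David (2021). A pseudo-likelihood approach to linear regression with partially shuffled data. *J. Comput. Graph. Statist.* 30.
- H. Zhang, M. Slawski and P. Li (2022). The benefits of diversity: permutation recovery in unlabeled sensing from multiple measurement vectors. *IEEE Trans. Inform. Theory* 68.

## Appendix A. Proof of Theorem 1

The classical facts (F1)–(F6) used in the proofs are stated in Appendix E.

We may assume $t_n\omega_n\to\infty$ in part (a) as well. Indeed, if $t=0$, decrease $\sigma$ until $t_n$ becomes $\max\{t_n,\omega_n^{-1/2}\}$, which still tends to zero. Adding independent Gaussian noise restores the original model and cannot increase total variation.

Multiply $Y$, $B$, $b$ and $\sigma$ by $T$. Then
$$
\sigma^2=L,\qquad t_n=b\sqrt m\,n^{-1/m},\qquad \sqrt m\,\sigma_{\min}(B)=t_n\omega_nL\gg L.\tag{3}
$$
Let $\varphi$ be the density of $N(0,LI_m)$. Since $m=o(L)$, for fixed $C,a>0$ we have
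$$
(CL/m)^m=n^{o(1)},\qquad \mathbf P(\chi_m^2>aL)\le n^{-a/2+o(1)}.\tag{4}
$$

### (I) From band-limited functions to Gaussian convolutions

**Lemma A.1.** *Suppose that the conclusions of Lemma 1 hold with $A=\lceil6/\eta\rceil(A_0+4)$. Let $g:\mathbb R^m\to[-1,1]$ be measurable, and put $f=2g*\varphi$ and $v=g^2*\varphi$. Suppose that $|\lambda|\le3$ and $\beta\ge0$ satisfy*
$$
f-v\ge\lambda-\beta\ \text{ on }\Lambda,\qquad f+v\le\lambda+\beta\ \text{ on }\Lambda'.\tag{5}
$$
*Then, uniformly in $g$, $\lambda$, $\beta$ and $|u'-u|\le1/2$,*
$$
\begin{aligned}
|f(u)-\lambda|&\le(\Gamma+o(1))\beta+O(n^{-1-\eta}),\\
|f(u)-f(u')|&\le(4\Gamma|u-u'|+o(1))\beta+O(n^{-1-\eta}).
\end{aligned}
$$

*Proof.* Define
$$
W(r)=(4\pi L)^{-m/2}\int_{D(u,rL)}g^2,\qquad e_r=n^{-\eta}\,W(r+A_0+3)+2n^{-1-\eta}.
$$
By (F6) and (4), $W(r)\le n^{o(1)}$ for bounded $r$.

Fix $0\le r\le A$ and $z\in D(u,rL)$. Let $g_z$ equal $g$ on $D(z,(A_0+3)L)$ and zero elsewhere. On $D(z,A_0L)$,
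$$
|f-2g_z*\varphi|\le2\,\mathbf P(\chi_m^2>9L)\le n^{-4}.
$$
Let $F_z+\lambda$ be the part of $2g_z*\varphi$ with frequencies $|\xi|\le1+\eta$, so that $F_z\in\mathcal E(1+\eta)$. By Cauchy–Schwarz and Plancherel, $\|F_z\|_\infty\le3+2W(r+A_0+3)^{1/2}\le n^{o(1)}$. In the same way, the remaining frequencies contribute at most
$$
2\|g_z\|_{L^2}\Big((2\pi)^{-m}\int_{|\xi|>1+\eta}e^{-L|\xi|^2}d\xi\Big)^{1/2}
\le2\Big(W(r+A_0+3)\,\mathbf P\big(\chi_m^2>2(1+\eta)^2L\big)\Big)^{1/2}.
$$
The last probability is at most $n^{-1-2\eta}$ for large $n$. The inequality $2\sqrt{xy}\le x+y$ now gives
$$
|f-\lambda-F_z|\le e_r\quad\text{on }D(z,A_0L).\tag{6}
$$
Since $v\ge0$, (5) and (6) show that $F_z$ satisfies the hypotheses of Lemma 1(b) with $\beta+e_r$ in place of $\beta$. Hence, for $z\in\Lambda\cap D(u,rL)$,
$$
v(z)\le f(z)-\lambda+\beta\le n^{o(1)}(\beta+e_r).\tag{7}
$$

For $1\le r\le A$, cover $D(u,(r-1)L)$ by at most $(1+2A\sqrt{L/m})^m=n^{o(1)}$ balls of radius $\sqrt{mL}$ centered in it. By Lemma 1(a), each of these balls lies within $C\sqrt{mL}$ of some $z\in\Lambda\cap D(u,rL)$. On that ball, $\varphi(\cdot-z)\ge(2\pi L)^{-m/2}e^{-O(m)}$, so the ball contributes at most $e^{O(m)}v(z)$ to $W(r-1)$. By (7), for large $n$,
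$$
W(r-1)\le n^{\eta/2}(\beta+2n^{-1-\eta})+n^{-\eta/2}\,W(r+A_0+3).
$$
Apply this at $r=j(A_0+4)$ for $j=1,\dots,\lceil6/\eta\rceil$. We obtain
$$
W(A_0+3)\le2n^{\eta/2}(\beta+2n^{-1-\eta})+n^{-3+o(1)},
$$
and therefore $e_0\le2n^{-\eta/2}\beta+3n^{-1-\eta}$. Lemma 1(c), applied to $F_u$ with $\beta+e_0$, and (6) give both claims. ∎

### (II) Most rows satisfy the sampling inequality

Write the alternative as $aB$, with $a=-1$ in case (a) and $a=1+\zeta/\|B\|_F=1+o(1)$ in case (b). The constants are chosen as follows.

- In case (a), take $\delta>1-\alpha$ and $\Gamma>\cosh t$ with $\delta\Gamma<1-\delta$. This is possible because $\alpha>\alpha^*(t)$.
- In case (b), take $\delta=1-\alpha/2$, $\Gamma=2\cosh t$ and $\zeta=\alpha^{3/2}/(16\Gamma)$.

Put $\Sigma=B^\top B$, $u_i=B^\top x_i$, $u_i'=au_i$, $\Lambda_i=\{u_j:j\ne i\}$ and $\Lambda_i'=a\Lambda_i$. By (3), we can choose $R_n$ with $L\ll R_n\ll\sqrt m\,\sigma_{\min}(B)$.

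Choose $\nu_n$ with $\mathbf P(\chi^2_m\le\nu_n^2m)\to1$. If $t>0$, take $\nu_n\to1$. If $t=0$, let $\nu_n\to\infty$ so slowly that $t_ne^{\nu_n^2}\to0$.

Condition on a value of $u_i$ with $|\Sigma^{-1/2}u_i|\le\nu_n\sqrt m$. On $D(u_i,R_n)\cup D(u_i',R_n)$, the densities of $N(0,\Sigma)$ and $N(0,a^2\Sigma)$ are at least
$$
(2\pi a^2b^2)^{-m/2}\exp\{-(1+o(1))\nu_n^2m/2\}.
$$
By (F6) and (3), the density hypothesis of Lemma 1 holds at both centers with
$$
s_n=(6\sqrt m)^{1/m}\,|a|\,t_n\exp\big\{\big((1+o(1))\nu_n^2-1\big)/2\big\}\longrightarrow t .
$$

Call row $i$ *good* if the conclusions of Lemma 1 hold for $(\Lambda_i,\Lambda_i')$ at both $u_i$ and $u_i'$, with $A$ as in Lemma A.1. In case (b), require in addition that $|u_i-u_i'|\le\alpha/(8\Gamma)$. Since $\mathbf E|u_i-u_i'|^2=\zeta^2$, this extra condition fails with probability at most $\alpha/4$, independently over $i$. The fraction of rows that are not good is thus $o_P(1)$ in case (a) and at most $\alpha/4+o_P(1)$ in case (b).

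### (III) Matching the two laws in a good row

Fix $X$ and a good row $i$. For probability vectors $\pi,\pi'$ on $\{j:j\ne i\}$, let
$$
\begin{aligned}
p&=\delta\,\varphi(\cdot-u_i)+(1-\delta)\textstyle\sum_j\pi_j\,\varphi(\cdot-u_j),\\
p'&=\delta\,\varphi(\cdot-u_i')+(1-\delta)\textstyle\sum_j\pi_j'\,\varphi(\cdot-u_j').
\end{aligned}
$$
We claim that
$$
\min_{\pi,\pi'}\int\frac{(p-p')^2}{p+p'}=O(n^{-1-\eta}).\tag{8}
$$
The integral is the supremum over $|g|\le1$ of
$$
\Phi(\pi,\pi',g)=\int\big\{2g(p-p')-g^2(p+p')\big\}.
$$
This function is affine in $(\pi,\pi')$ and concave in $g$. By (F5), it suffices to bound $\min_{\pi,\pi'}\Phi$ for each $g$.

With $f$ and $v$ as in Lemma A.1, define $\lambda$ and $\beta$ by
$$
\lambda-\beta=\min_{\Lambda_i}(f-v),\qquad \lambda+\beta=\max_{\Lambda_i'}(f+v).
$$
Both numbers lie in $[-3,3]$. Since $v\ge0$,
$$
\min_{\pi,\pi'}\Phi\le\delta\{f(u_i)-f(u_i')\}-2(1-\delta)\beta .\tag{9}
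$$

Suppose first that $\beta\ge0$. In case (a), Lemma A.1 at both centers bounds (9) by
$$
2\{\delta\Gamma-(1-\delta)+o(1)\}\beta+O(n^{-1-\eta}).
$$
In case (b), its second inequality bounds (9) by $\{\alpha/2-\alpha+o(1)\}\beta+O(n^{-1-\eta})$. In both cases the coefficient of $\beta$ is eventually negative.

If $\beta<0$, then (5) holds with $(\lambda,\beta)$ replaced by $(\lambda+\beta,0)$, and also by $(\lambda-\beta,0)$. So $f(u_i)$ and $f(u_i')$ are within $O(n^{-1-\eta})$ of both $\lambda+\beta$ and $\lambda-\beta$. Both terms in (9) are then $O(n^{-1-\eta})$. This proves (8).

### (IV) The mechanisms

For each good row, choose $(\pi,\pi')$ within $n^{-2}$ of the minimum in (8). Taking the first such pair in an enumeration of the rational pairs makes the choice measurable in $X$.

Given $X$, draw the values $\theta^*(i)$ independently. In a good row, set $\theta^*(i)=i$ with probability $\delta$. Otherwise draw it from $\pi$ under $B$ and from $\pi'$ under $aB$. In a row that is not good, draw $\theta^*(i)$ from the law used for the first good row.

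Given $X$, the responses are then independent under both hypotheses. In every row the squared Hellinger distance is $O(n^{-1-\eta})$, by (8) and the inequality $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/(p+p')$. Squared Hellinger distance is subadditive over products, so the conditional total variation distance is $O(n^{-\eta/2})$.

The fraction of mismatches is at most $1-\delta+o_P(1)$ in case (a) and $3\alpha/4+o_P(1)$ in case (b). If it exceeds $\alpha$, or if there is no good row, replace $\theta^*$ by the identity. This changes each law by $o(1)$ and places both mechanisms in $\mathcal L_\alpha$. ∎

## Appendix B. Proof of Lemma 1

We first show that a band-limited function is large on a sizable set near its maximum. We then show that the random points meet every such set.

**Lemma B.1.** *Let $G\in\mathcal E(\tau)$ with $\tau\le2$ and $|G(z_0)|=\|G\|_\infty=1$.*

*(a) For $h>0$ and $0<\kappa<1/\cosh(\tau h)$, there are $\rho_*,c_*>0$ depending only on $(\tau,h,\kappa)$ such that $D(z_0,\rho_*)\cap\{|G|\ge\kappa\}$ has volume at least $c_*V(h)$.*

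*(b) For every integer $\rho\ge1$, the set $D(z_0,\rho)\cap\{|G|\ge e^{-300\rho}\}$ has volume at least $V(\rho/2)$.*

*Proof.* Let $\Psi$ be the family of entire functions $\psi$ of type at most $\tau$ that are real on $\mathbb R$ and satisfy $\sup_{\mathbb R}|\psi|=|\psi(0)|=1$. It contains all restrictions of $G$ to lines through $z_0$. By (F1) and Montel's theorem, $\Psi$ is compact under locally uniform convergence.

(a) Fix $\kappa'\in(\kappa,1/\cosh(\tau h))$. Suppose that some $\psi\in\Psi$ has $|\psi(s)|\le\kappa'$ for all real $|s|\ge h$, and let $\psi_e$ be its even part. Then $H(s)=\psi_e(\sqrt{s^2+h^2})$ is entire of type at most $\tau$, and it is real and bounded by $\kappa'$ on $\mathbb R$. By (F1),
$$
1=|H(\mathrm ih)|\le\kappa'\cosh(\tau h)<1,
$$
a contradiction.

By compactness, there is $\rho'$ such that every $\psi\in\Psi$ has $|\psi(s)|>\kappa'$ for some $h\le|s|\le\rho'$. By Bernstein's inequality, $|\psi|\ge\kappa$ on an interval of length $l=(\kappa'-\kappa)/2$ extending outward from that point. For every direction $e$, one of the rays $\pm e$ contains such an interval. In polar coordinates, the volume is therefore at least
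$$
\tfrac12\,mV(1)\,h^{m-1}l\ge\frac{l}{2h}V(h).
$$
Take $\rho_*=\rho'+l$ and $c_*=l/(2h)$.

(b) Let $\psi\in\Psi$ and $k=100\rho$. By (F1), the Taylor polynomial $q$ of degree $k-1$ approximates $\psi$ on $[0,\rho]$ within $(2e\rho/k)^k\le16^{-k}$. If $|\psi|<16^{-k}$ on half of $[0,\rho]$, then (F2) gives $1=|q(0)|\le2\cdot8^k16^{-k}<1$. Hence $|G|\ge16^{-k}\ge e^{-300\rho}$ on at least half of every radius of $D(z_0,\rho)$. Integration in polar coordinates gives the claim. ∎

### (I) The random event

Call a set *$(k,\varepsilon)$-dense* in a ball $D$ if it meets every set $D\cap\{q>0\}$ of volume at least $\varepsilon\operatorname{vol}(D)$, where $q$ is a polynomial of degree at most $k$.

Let $D\subset D(u,R_n)$ have radius $r$, let $\varepsilon\le1/2$, and put $\mu=\varepsilon(r/s_n)^m$. The law of each point of $\Lambda$ is a mixture that gives weight $(r/s_n)^m/(n-1)$ to the uniform law on $D$. By Chernoff's bound, at least $(r/s_n)^m/2$ points come from this component, except with probability $e^{-\mu/8}$. By (F3), there are absolute constants $C_0,c_0$ such that
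$$
\mu\ge C_0\binom{m+k}{m}\log\frac1\varepsilon
\quad\Longrightarrow\quad
\mathbf P\big(\Lambda\text{ is not }(k,\varepsilon)\text{-dense in }D\big)\le3e^{-c_0\mu}.\tag{10}
$$
The same holds for $\Lambda'$.

Choose $h>t$, $\eta\in(0,1/9)$ and $\kappa$ with
$$
1/\Gamma<\kappa<1/\cosh((1+9\eta)h).
$$
Take $\rho_*,c_*$ from Lemma B.1(a) with $\tau=1+9\eta$. Let $\rho_0$ be a fixed power of two, sufficiently large in terms of $t$ and $\eta$. Let $\rho_1=O(\sqrt L)$ be the least power of two with $4\rho_1^2\ge(A+A_0)L$. We impose two requirements on both $\Lambda$ and $\Lambda'$.

*Coarse requirement.* For each power of two $\rho\in[\rho_0,\rho_1]$, fix a $\rho$-net of $D(u,4\rho^2)$ with at most $(9\rho)^m$ points. We require $(400\rho,4^{-m}/2)$-density in the ball of radius $2\rho$ about each net point.

Here $\mu=\frac12(\rho/2s_n)^m$, and the binomial coefficient in (10) is at most $(e+400e\rho/m)^m$. The hypothesis of (10) therefore holds once $s_n(1/\rho+400/m)$ is below an absolute constant. This is true for large $\rho_0$ and $n$, because $s_n$ is bounded and $s_n/m\to0$. For $\rho_0\ge4s_n$, the total failure probability is at most
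$$
6\sum_{\rho\ge\rho_0}\exp\Big(3m\rho-\frac{c_0\,2^m\rho}{8s_n}\Big).
$$
This tends to zero because $2^m/(ms_n)\to\infty$.

*Fine requirement.* Put $r_*=\rho_0^2+\rho_*$, and fix $k_0$ with $(4r_*)^{k_0}/k_0!\le(\kappa-1/\Gamma)/3$. We require $(k_0,\frac12c_*(h/r_*)^m)$-density in $D(u,r_*)$.

Here $\mu=\frac12c_*(h/s_n)^m$, and the lower bound on $\mu$ needed in (10) is $O(m^{k_0+1})$. Since $h>t$, and $t=0$ or $m\to\infty$, we have $\mu/m^{k_0+1}\to\infty$. This requirement also holds with probability tending to one.

Assume both requirements from now on. Part (a) of Lemma 1 follows by taking $q\equiv1$ at the scale $\rho_1$.

### (II) Locating a sample point near a maximum

Let $G\in\mathcal E(1+9\eta)$ satisfy $|G(z_0)|=\|G\|_\infty=M>0$. Call $z_1$ a *witness at level $\gamma$* if either $z_1\in\Lambda'$ and $G(z_1)\ge\gamma M$, or $z_1\in\Lambda$ and $G(z_1)\le-\gamma M$.

**(W1)** If $z_0\in D(u,4\rho^2)$ for one of the scales $\rho$, there is a witness at level $e^{-300\rho}/4$ in $D(z_0,3\rho)$.

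To see this, choose a ball $D$ from the coarse requirement with $D(z_0,\rho)\subset D\subset D(z_0,3\rho)$. By Lemma B.1(b), for one of the two signs, $\pm G/M\ge e^{-300\rho}$ on a fraction at least $4^{-m}/2$ of $D$. Let $q$ be the Taylor polynomial of $\pm G/M$ at $z_0$ of degree $400\rho-1$. By (F1) along lines, its error on $D$ is at most $(6e/400)^{400\rho}\le e^{-300\rho}/4$. Density applied to $q-e^{-300\rho}/2$ gives the witness. We use $\Lambda'$ for the plus sign and $\Lambda$ for the minus sign.

**(W2)** If $z_0\in D(u,\rho_0^2)$, there is a witness at level $1/\Gamma$ in $D(u,r_*)$.

The argument is the same, with Lemma B.1(a) and the fine requirement. The Taylor polynomial $q$ of degree $k_0-1$ has error at most $(\kappa-1/\Gamma)/3$ on $D(u,r_*)$, and density is applied to $q-(\kappa+1/\Gamma)/2$.

### (III) Localization

We use a window of the kind introduced by Ingham (1934). With $J=\lceil2L\rceil$, let
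$$
w(y)=\prod_{j=1}^J\operatorname{sinc}^2\!\big(\eta\,(j^{-3/2}+J^{-1})\,|y|\big).
$$
Then $w\in\mathcal E(8\eta)$ and $0\le w\le w(0)=1$. A factor is at most $e^{-2}$ once its argument is at least $e$. Hence, for large $n$,
$$
w(y)\le\exp\big(-2\min\{J,\lfloor(\eta|y|/e)^{2/3}\rfloor\}\big),\qquad
w(y)\le n^{-4}\ \text{ if }|y|\ge A_0L/2 .\tag{11}
$$

Given $F$, $z$ and $\beta$ as in part (b), put $G=w(\cdot-z)F\in\mathcal E(1+9\eta)$. This function vanishes at infinity, so $M=\|G\|_\infty$ is attained at some $z_0$. We may assume $M>0$. If $|z_0-z|\ge A_0L/2$, then $M\le\beta$ by (11).

Otherwise $z_0\in D(u,4\rho_1^2)$. For every scale $\rho$ with $z_0\in D(u,4\rho^2)$, the witness $z_1$ from (W1) lies in $D(z,A_0L)$. The one-sided bounds on $F$ give
$$
M\le4e^{300\rho}\,w(z_1-z)\,\beta .\tag{12}
$$
Since $|F(z)|\le M$, the choice $\rho=\rho_1$ proves part (b).

Now let $z=u$. If $|z_0-u|\le\rho_0^2$, then (W2) gives $M\le\Gamma\beta$. If not, choose the scale with $\rho^2<|z_0-u|\le4\rho^2$. Then $|z_1-u|\ge\rho^2/2$. By (11), $w(z_1-u)\le e^{-300\rho}/4$, because $\rho_0$ is large and $\rho=O(\sqrt L)$. So (12) gives $M\le\beta$.

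In all cases $|F(u)|\le M\le\Gamma\beta$. Finally, Bernstein's inequality gives
$$
|G(u)-G(u')|\le2M|u-u'|,\qquad 1-w(u'-u)\le|u-u'|.
$$
For $|u-u'|\le1/2$, these imply $|F(u)-F(u')|\le4M|u-u'|$. This proves part (c). ∎

## Appendix C. Proof of Theorem 2

We again rescale by $T$, so that $\sigma^2=L$ and $t_n=b\sqrt m\,n^{-1/m}$. Here $\eta=(1-\tau)/4$, $\Gamma=\cosh(\tau h)$ and $u_j=B^{*\top}x_j$. All estimates are uniform in $B^*$ and $\ell$. We have $K\in\mathcal E(1-2\eta)$, and on $\mathbb R^m$
$$
-1\le K\le K(0)=\Gamma,\qquad K(z)\le1\ \text{ if }|z|\ge h,\qquad |K(z)|\le\frac{\Gamma}{\eta^2|z|^2}.\tag{13}
$$

### (I) Removing the noise

By (F1) along lines, $|K(z+\mathrm iy)|\le\Gamma e^{(1-2\eta)|y|}$. Cauchy's estimate gives the same bound, up to a factor $e$, for derivatives in real unit directions. Gaussian concentration gives $\mathbf Ee^{s|Z|}\le e^{s\sqrt m+s^2/2}$. Hence, for large $n$, both $\|\widetilde K\|_\infty$ and the Lipschitz constant of $\widetilde K$ are at most $n^{1/2-\eta}$.

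The function $\widetilde K$ is real by the symmetry of $Z$. The law of $\epsilon_i+\mathrm iZ$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore yields
$$
\mathbf E\,\widetilde K(z+\sqrt L\,\epsilon_i)=K(z).
$$

Let $Q(B)$ be the objective in (1). Given $(X,\theta^*)$, its summands with $i\notin\mathcal N$ are independent, with means
$$
K(u_{\theta^*(i)}-B^\top x_i)-\mathbf E_xK(u_{\theta^*(i)}-B^\top x).
$$
The second term is uniformly $o(1)$ by (13), because $B^\top x$ has variance at least $b^2\ge cL$ in some direction. Given $\mathcal N$ and $(y_i)_{i\in\mathcal N}$, the summands with $i\in\mathcal N$ are independent with mean zero.

By Hoeffding's inequality, each of the two partial sums deviates from its conditional mean by more than $\varepsilon n$ with probability at most $2\exp(-c\varepsilon^2n^{2\eta})$. The event $\max_i|x_i|\le n^{1/4}$ has probability tending to one, and on it the summands and their means are $n$-Lipschitz in $B$. An $n^{-2}$-net of $\mathcal B$ has $\exp(O(dmL))=\exp(n^{o(1)})$ points. A union bound gives
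$$
\sup_{B\in\mathcal B}\Big|Q(B)-\frac1n\sum_{i\notin\mathcal N}K(u_{\theta^*(i)}-B^\top x_i)\Big|=o_P(1).\tag{14}
$$

### (II) Exceptional rows

Fix $\varepsilon>0$. Choose $R$, independently of $m$, such that $|K(z)|\le\varepsilon$ for $|z|\ge R$. Define
$$
U_1(B)=\{i:|B^\top x_i-u_i|<2R\},\qquad
U_2(B)=\{i:|B^\top x_i-u_j|<h\text{ for some }j\ne i\}.
$$
Each inequality here is affine in $(B,BB^\top)$, which has at most $2d^2$ coordinates. As $B$ varies, $n^2$ such inequalities produce at most $(n^2+1)^{2d^2+1}$ patterns. The expected uniform deviations given by (F4) are thus $O(d\sqrt{nL})=o(n)$.

For $\Delta\ne0$, we have $\mathbf E\exp(-s|\Delta^\top x|^2)\le(1+2s\|\Delta\|_F^2)^{-1/2}$. Markov's inequality with $s=1/(8R^2)$ gives $\mathbf P(|\Delta^\top x|<2R)\le4R/\|\Delta\|_F$. With $C=4R/\varepsilon$, it follows that
$$
\sup_{\|B-B^*\|_F\ge C}|U_1(B)|/n\le\varepsilon+o_P(1).\tag{15}
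$$

If $h=0$, then $U_2(B)$ is empty. Otherwise, let $I$ be a uniformly random subset of $\{1,\dots,n\}$, and put $\mathcal U_I=\bigcup_{j\notin I}\{z:|z-u_j|<h\}$. For every $B$,
$$
|U_2(B)|\le4\,\mathbf E_I\,\big|\{i\in I:B^\top x_i\in\mathcal U_I\}\big|.
$$
Given $I$ and $(x_j)_{j\notin I}$, the set $\mathcal U_I$ is fixed and has volume at most $nV(h)$. Fix $\gamma\in(0,1]$. Outside an event of probability $\mathbf P(\chi_m^2<(1-\gamma)m)$, the density of $B^\top x$ at its realized value is at most $(2\pi b^2)^{-m/2}e^{-(1-\gamma)m/2}$. By (F6), for all $B\in\mathcal B$,
$$
\mathbf P_x(B^\top x\in\mathcal U_I)\le\mathbf P\big(\chi_m^2<(1-\gamma)m\big)+\big(he^{\gamma/2}/t_n\big)^m .
$$
If $t=\infty$, take $\gamma=1$. If $0<t<\infty$, take $\gamma$ with $he^{\gamma/2}<t$, and recall that $m\to\infty$. In both cases the bound tends to zero. Applying (F4) to $(x_i)_{i\in I}$ and averaging gives
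$$
\mathbf E\sup_{B\in\mathcal B}|U_2(B)|=o(n).\tag{16}
$$

### (III) Comparison of the objectives

Let $B\in\mathcal B$ with $\|B-B^*\|_F\ge C$. By (14), $Q(B^*)-Q(B)$ is, up to $o_P(1)$, the average over $i$ of
$$
K(u_{\theta^*(i)}-u_i)-K(u_{\theta^*(i)}-B^\top x_i),
$$
where missing matches contribute zero. Every term is at least $-2\Gamma$. For $i\notin U_1(B)\cup U_2(B)$ we have better bounds.

- If $\theta^*(i)=i$, the term is at least $\Gamma-\varepsilon$.
- If $\theta^*(i)\notin\{0,i\}$, then by (13) the first kernel value is at least $-1$ and the second is at most $1$. The two arguments differ by at least $2R$, so one of the values has modulus at most $\varepsilon$. The term is therefore at least $-1-\varepsilon$.

By (15) and (16), uniformly over these $B$,
$$
Q(B^*)-Q(B)\ge(1-\alpha)\Gamma-\alpha-(1+3\Gamma)\varepsilon-o_P(1).
$$
For small $\varepsilon$, this is positive with probability tending to one. Hence $\|\widehat B-B^*\|_F<C$, which is the claim in the rescaled units. ∎

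## Appendix D. Proof of Corollary 1

The upper bound is Theorem 2. For the lower bounds, let all singular values of $B$ equal $b$, so that (2) holds. If two laws are $o(1)$ apart in total variation, any estimator errs by at least half the distance between their parameters with probability $1/2-o(1)$ under one of them. Theorem 1(a) thus gives the bound at $b\sqrt m$. For $t>0$, Theorem 1(b) gives the bound at $\zeta\sigma/(2\sqrt{\log n})$.

For $t=0$, first multiply $B$ by $\max\{1,\omega_n^{-1/2}/t_n\}$. The new value of $t_n$ still tends to zero, and now $t_n\omega_n\to\infty$. The multiplier is $o(n)$ because $\mathsf S\ge c$. Both matrices in Theorem 1(b) therefore lie in $\mathcal B$, and the same argument applies. ∎

## Appendix E. Auxiliary Results

**(F1) Inequalities of Bernstein and Duffin–Schaeffer** (Boas, 1954, Chapters 6 and 11). Let $\psi$ be entire of exponential type at most $\tau$, and real and bounded by $M$ on $\mathbb R$. Then $|\psi^{(j)}(s)|\le\tau^jM$ and $|\psi(s+\mathrm iy)|\le M\cosh(\tau y)$ for real $s,y$.

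**(F2) Remez inequality** (Borwein and Erdélyi, 1995, §5.1). Let $q$ be a polynomial of degree at most $k$, and let $A$ be a subset of positive measure of an interval $I$. Then $\sup_I|q|\le(4|I|/|A|)^k\sup_A|q|$.

**(F3) The $\varepsilon$-net theorem** (Blumer et al., 1989). Let $q$ range over a $v$-dimensional space of polynomials, so that the sets $\{q>0\}$ have VC dimension at most $v$. If $\varepsilon\le1/2$ and $\varepsilon N\ge Cv\log(1/\varepsilon)$, then $N$ i.i.d. points meet every such set of probability at least $\varepsilon$, except with probability $2e^{-c\varepsilon N}$. The constants are absolute.

**(F4) Vapnik–Chervonenkis inequality** (Devroye and Lugosi, 2001, Chapter 3). Suppose that a class of sets cuts out at most $H$ subsets from any $N$ points. Then, for $N$ i.i.d. points with law $P$,
$$
\mathbf E\sup_A\big|\#\{i:x_i\in A\}-NP(A)\big|\le C\sqrt{N\log(2H)}.
$$

**(F5) Minimax theorem** (Fan, 1953). Let $\Phi(\pi,g)$ be convex and continuous in $\pi$ on a compact convex set, and concave in $g$ on a convex set. Then $\min_\pi\sup_g\Phi=\sup_g\min_\pi\Phi$.

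**(F6) Volume of a ball.** By Stirling's formula,
$$
\frac1{3\sqrt m}\Big(\frac{2\pi e\,r^2}m\Big)^{m/2}\le V(r)\le\Big(\frac{2\pi e\,r^2}m\Big)^{m/2}.
$$
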